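# Common payoff games without spurious optimal points for learning logic expressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of learning automata that is rewarded for correct classifications can be expected to find only a locally optimal point of its payoff function. Rajaraman and Sastry showed that, for conjunctive concepts, every such point is correct or null under every distribution of full support. They left open whether spurious optimal points can be avoided for general $k$-term disjunctive concepts. We first determine, for arbitrary finite classes, when their conclusion can be attained. A game of polynomial size whose optimal points are all correct or null exists if and only if the class can be identified from one positive example and polynomially many membership queries. We then answer the question on disjunctive concepts. For $N$ attributes with $m$ values each, we construct a game of size $m^{O(k)}N^4$ in which every optimal point is a disjunction of terms of the target. No marker attribute is used, and size $m^k$ is necessary. The constructions tolerate any instance-dependent classification noise below 50%.

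**Keywords:** Learning Automata, Common Payoff Games, Concept Learning, Local Optima, Membership Queries.

## 1. Introduction

One way of learning a concept is to divide its description among a team of learning automata [1, 2]. Each automaton chooses an action, and the actions together specify a hypothesis. All the automata are rewarded when this hypothesis classifies the next example as the teacher does. Such a team stores no examples and tolerates noise. Its weakness is that it may stop at any *optimal point*, that is, any tuple of actions that no single automaton can improve.

Rajaraman and Sastry [3] proved that this weakness is mild for simple conjunctive concepts. In their game, under any distribution of full support and unbiased noise below 50%, an optimal point is either the target or the empty concept. For a $k$-term disjunctive target the same game can have spurious optimal points, which correspond to no disjunct. They removed these when a known marker attribute takes a different value in each disjunct, and left the general case open [3, Section 4].

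This raises two questions. What property of conjunctions is responsible for their theorem? Can spurious optimal points be removed for all $k$-term disjunctive concepts? We answer both for finite instance spaces. We measure a game by its *size*, the total number of actions of all its automata.

- Let $q$ be the number of membership queries needed to identify a concept of a class when one positive example is given. Let $n$ be the number of bits in an instance. The smallest game whose optimal points are all correct or null has size between $\sqrt q$ and $O(n^2(q+n)^2)$ (Theorem 1).
- For $k$-term disjunctive expressions there is an efficiently computable game of size $m^{O(k)}N^4$ whose optimal points are all disjunctions of terms of the target. Every such game has size at least $m^k$ when $k\le N$ (Theorem 2). Over Boolean attributes, polynomial size is therefore possible exactly when $k=O(\log N)$.

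The main difficulty is that *every* tuple of actions must behave well for *every* target. A team can correct its hypothesis at one instance after another, but the corrections must be recorded in the actions. When the record is full, the team is at a spurious optimal point. We show that the instances to be corrected can be chosen so that the record never fills.

Our results concern the location of the optimal points, and the resulting convergence is asymptotic, as in [3]. We do not obtain a polynomial learning time. Theorem 3 shows that very small payoff gains are unavoidable in games of moderate size.

Section 2 gives the definitions. Section 3 develops the construction and proves the characterization. Section 4 treats disjunctive concepts. Section 5 discusses the size of the gains and earlier work, and Section 6 concludes.

## 2. Concept Learning

Let $X$ be a finite instance space with $|X|\ge2$. We identify a subset of $X$ with its indicator function, and write $h\triangle f$ for the set on which $h$ and $f$ differ. A concept class is a nonempty family $\mathcal C$ of subsets of $X$.

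For logic expressions we take $X=V^N$, where the attributes $Y_1,\dots,Y_N$ have values in a set $V$ of size $m\ge2$.

*Definition* 1. A *term* is an expression $t=[Y_1\in t_1]\wedge\dots\wedge[Y_N\in t_N]$ with $t_i\subseteq V$. A *$k$-term expression* is a disjunction of at most $k$ terms. A *sub-disjunction* of it is the disjunction of some of its terms. The disjunction of no terms is the null concept $\emptyset$.

The sets $t_i$ are arbitrary. Thus nominal attributes and discretized linear attributes are both covered.

### 2.1. *The teacher and the payoff*

A *teacher* for a target $f$ draws independent instances from a distribution $\rho$ with $\rho(x)>0$ for all $x$. It gives $x$ the wrong label with probability $\eta(x)<1/2$, independently for each example. The payoff $g(h)$ of a hypothesis is the probability that it agrees with the teacher's label. Hence

$$g(h)=g(f)-\sum_{x\in h\triangle f}w(x),\qquad w(x)=\rho(x)\,(1-2\eta(x))>0. \tag{2.1}$$

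Up to a constant factor, every positive function $w$ arises from a teacher without noise.

### 2.2. *Problem definition*

*Definition* 2. A *game* consists of finite action sets $S_1,\dots,S_r$ and a hypothesis $h_\alpha\subseteq X$ for each tuple $\alpha\in S_1\times\dots\times S_r$. Its *size* is $\sum_i|S_i|$. It *represents* a concept if that concept is $h_\alpha$ for some $\alpha$. A *deviation* from $\alpha$ is a tuple that differs from $\alpha$ in one coordinate. For a given teacher, $\alpha$ is an *optimal point* if $g(h_{\alpha'})\le g(h_\alpha)$ for every deviation $\alpha'$.

The game is fixed before the target and the teacher are chosen. Its size bounds both the number of deviations and the number of bits needed to write a tuple.

*Definition* 3. A game is *exact* for $\mathcal C$ if it represents every member of $\mathcal C$ and, for every $f\in\mathcal C$ and every teacher for $f$, each optimal point has $h_\alpha=f$ or $h_\alpha=\emptyset$. We write $s(\mathcal C)$ for the least size of an exact game.

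For nominal attributes, this is the property established in [3, Theorem 2] for single terms, with a game of size $2mN$ and uniform noise.

*Definition* 4. A game is *sound* for $k$-term expressions if it represents all of them and, for every $k$-term expression $f$ and every teacher for $f$, the hypothesis at each optimal point equals a sub-disjunction of $f$.

A concept may have several expressions with at most $k$ terms. Soundness applies to each of them.

*Definition* 5. A *membership query* [4] asks for the value of the target at a chosen instance. For $a\in X$ let $\mathcal C_a=\{f\in\mathcal C:a\in f\}$. We write $q(\mathcal C)$ for the least $q$ such that, for every $a$, some adaptive procedure identifies each member of $\mathcal C_a$ with at most $q$ membership queries.

The team makes no membership queries. The number $q(\mathcal C)$ is only a parameter of the class.

## 3. Games of automata for an arbitrary concept class

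We first reduce the question of optimal points to a combinatorial one. We then give a general construction and analyze it.

### 3.1. *Optimal points*

A deviation $\alpha'$ from $\alpha$ is called *correcting for $f$* if

$$\emptyset\ne h_{\alpha'}\triangle h_\alpha\subseteq h_\alpha\triangle f .$$

*Lemma* 1. *A tuple is non-optimal under every teacher for $f$ if and only if it has a deviation that is correcting for $f$.*

*Proof*

By (2.1), a correcting deviation increases the payoff under every teacher.

Suppose that $\alpha$ has no such deviation, and let $E=h_\alpha\triangle f$. Take $w$ proportional to $1$ on $E$ and to $|X|$ elsewhere. A deviation that changes the hypothesis changes it at some point outside $E$. It loses at least $|X|$ units and gains at most $|E|$. Hence $\alpha$ is optimal for this teacher. ∎

A team can find an optimal point from the common payoff alone. For completeness we give a simple scheme of the experimentation type [5]. It requires no knowledge of $\rho$ or $\eta$.

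**Algorithm-1**

List all pairs (automaton, action) in a fixed cyclic order, and start from any tuple. At stage $j=1,2,\dots$, take the next pair and do the following.

- Classify $j$ fresh examples with the current tuple.
- Classify $j$ more examples, with the selected automaton trying the selected action.
- The automaton keeps the new action if the average reward rose by at least $j^{-1/3}$.

By Hoeffding's inequality, the observed rise differs from the true gain by more than $j^{-1/3}/2$ with probability at most $2\exp(-j^{1/3}/8)$. These probabilities are summable, and the true gains take finitely many values. Almost surely, therefore, from some stage onwards an action is kept exactly when its true gain is positive. Thus the current tuple eventually stays at an optimal point.

### 3.2. *Construction of the game*

It is convenient to design moves that may rewrite the whole description of a hypothesis. The next lemma shows that each such move can be made by a single automaton. The idea of storing an old state together with the moves made since then is that of trajectory codes [6].

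*Lemma* 2. *Let $B\ge1$, and let $F_1,\dots,F_\Delta$ be maps from $\{0,1\}^B$ to itself. There are action sets of total size at most $20B(\Delta+1)$ and a map $\pi$ from action tuples onto $\{0,1\}^B$ with the following property. For every tuple $\alpha$ and every $j$, some deviation $\alpha'$ satisfies $\pi(\alpha')=F_j(\pi(\alpha))$. The map $\pi$ can be computed with $O(B)$ evaluations of the $F_j$.*

*Proof*

Let $F_0$ be the identity. We use one controlling automaton and two banks of $B$ automata, called cells.

- An action of a cell consists of a data bit, a move in $\{0,\dots,\Delta\}$, an input tag and an output tag. Each tag is one bit.
- An action of the controller consists of the name of a bank, a move and an output tag.

The size is $(16B+4)(\Delta+1)$.

Call the bank named by the controller the *old* bank, and the other the *new* bank. Start with the string of data bits of the old bank. Apply the $B$ moves of that bank in order, and then the move of the controller. Let $z\in\{0,1\}^B$ be the result.

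Cell $i$ of the new bank is *valid* if its data bit is $z_i$ and its input tag equals the output tag of its predecessor. The predecessor of cell 1 is the controller. Let $\ell$ be the length of the longest initial run of valid cells. Define $\pi(\alpha)$ by applying the moves of these $\ell$ cells, in order, to $z$.

*Case* 1: $\ell<B$. Let cell $\ell+1$ of the new bank choose the data bit $z_{\ell+1}$, the move $j$, and the input tag that makes it valid. If there is a next cell, let it choose an output tag different from the input tag of that cell. Then $z$ is unchanged and the valid run has length exactly $\ell+1$. Hence $\pi(\alpha')=F_j(\pi(\alpha))$.

*Case* 2: $\ell=B$. Let the controller name the new bank and choose the move $j$. Let its output tag differ from the input tag of the first cell of the formerly old bank. The bank now named has data $z$, and its moves take $z$ to $\pi(\alpha)$. So the new value of $z$ is $F_j(\pi(\alpha))$, and the valid run is empty. Again $\pi(\alpha')=F_j(\pi(\alpha))$.

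When all moves are $0$, $\pi$ equals the data of the old bank. Thus $\pi$ is onto. ∎

We now describe the hypotheses. Suppose $X\subseteq V^N$. A *block* is the set of instances with a given prefix of attribute values. The empty prefix gives $X$ itself. Any two blocks are nested or disjoint.

Suppose that on each block certain Boolean functions are declared *admissible*, subject to the following assumption.

**(A-1)** If a function on a block is not admissible, then there is a set of at most $\Delta$ points of that block on which it agrees with no member of $\mathcal C$.

We call such a set a *certificate*. Let $\mathcal H$ be the family of hypotheses $h$ for which there is a point $p\in X$ such that $h$ is admissible on every block not containing $p$. A hypothesis is *settled* if it is admissible on every block. By (A-1), all members of $\mathcal C$ are settled.

We assign to each $h\in\mathcal H$ a *test set* $T(h)$ of at most $\Delta$ points.

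- If $h$ is not settled, its inadmissible blocks have a common point and so form a chain. Let $T(h)$ be a certificate inside the *smallest* of these blocks.
- If $h$ is settled, $T(h)$ may be chosen freely. Each application will specify it.

*Lemma* 3. *Assume (A-1), and let $|\mathcal H|\le2^B$ with $B\ge1$ an integer. There is a game of size at most $20B(\Delta+1)$ that represents every member of $\mathcal H$ and has the following property. For every $f\in\mathcal C$ and every teacher for $f$, the hypothesis $h$ at any optimal point is settled and agrees with $f$ on $T(h)$.*

*Proof*

For $h\in\mathcal H$ and $x\in T(h)$, let $h^x$ be $h$ with its value at $x$ reversed. We claim that $h^x\in\mathcal H$.

Every block on which $h$ is inadmissible contains $x$. This is vacuous if $h$ is settled. Otherwise it holds because $x$ lies in the smallest member of the chain. So $h$ is admissible on each block not containing $x$, and on such a block $h^x=h$. This proves the claim, with $x$ as the new point $p$.

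Encode the members of $\mathcal H$ by strings of $B$ bits, letting unused strings stand for a fixed member. Let $F_j$ reverse the hypothesis at the $j$-th point of its test set, and do nothing if there is no such point. By the claim, these maps are well defined. Apply Lemma 2, and let $h_\alpha$ be the hypothesis encoded by $\pi(\alpha)$.

If $h_\alpha$ differs from $f$ at a point of $T(h_\alpha)$, reversing that value is a correcting deviation. Thus the two agree on $T(h_\alpha)$ at an optimal point. Then $T(h_\alpha)$ is not a certificate, so $h_\alpha$ is settled. ∎

The set $X\setminus\{p\}$ is a union of at most $(m-1)N$ blocks, namely those whose prefix departs from $p$ in its last symbol only. If each block has at most $A$ admissible functions, it follows that

$$|\mathcal H|\le 2\,|X|\,A^{(m-1)N}. \tag{3.1}$$

This bound holds however many corrections have been made, and for whichever targets.

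*Remark* 3.1. Short improving paths can be supplied at a constant factor in size. Add a register of $B$ bits to the state, let each move also shift a chosen bit into it, and add a move that loads the register as the hypothesis. From any tuple, make correcting moves while shifting in the code of $f$. Either a hypothesis satisfying the conclusion of Lemma 3 is reached on the way, or $f$ can be loaded after $B$ moves. We do not claim that Algorithm-1 follows such a path.

### 3.3. *Analysis: the classes that have exact games*

*Theorem* 1. *Let $\mathcal C$ be any concept class on $X$, and let $n=\lceil\log_2|X|\rceil$ and $q=q(\mathcal C)$. Then, for an absolute constant $c$,*

$$\sqrt q\;\le\;s(\mathcal C)\;\le\;c\,n^2(q+n)^2 .$$

*Proof*

*Part* 1 (upper bound)

Identify $X$ with a subset of $\{0,1\}^n$, and form the blocks from these binary coordinates. Put $L=\lfloor\log_2|\mathcal C|\rfloor$. Each $\mathcal C_a$ has at most $2^q$ members. So $|\mathcal C|\le1+2^{n+q}$ and $L\le n+q$.

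Declare a function on a block admissible if, on every set of at most $L+1$ points of the block, it agrees with some member of $\mathcal C$. Then (A-1) holds with $\Delta=n+q+2$.

We count the admissible functions by the halving argument [7]. Let $h$ be admissible on a block, and put $\mathcal C^0=\mathcal C$. Given $\mathcal C^j$, let $M_j$ be its pointwise majority vote, with ties resolved as 1. If $h$ differs from $M_j$ at a point $x_{j+1}$ of the block, let $\mathcal C^{j+1}$ consist of the members of $\mathcal C^j$ that agree with $h$ there. Then $|\mathcal C^{j+1}|\le|\mathcal C^j|/2$.

After $L+1$ steps the class would be empty, contrary to admissibility. Hence $h=M_j$ on the block for some $j\le L$. The points $x_1,\dots,x_j$ determine $h$, since the value of $h$ at $x_{i+1}$ is the opposite of that of $M_i$. Thus $A\le(|X|+1)^L$. By (3.1), we may take $B=O(n^2(q+n))$.

It remains to choose $T(h)$ for settled $h$. Put $T(\emptyset)=\emptyset$. Otherwise choose $a\in h$. If $\mathcal C_a$ is empty, put $T(h)=\{a\}$.

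If $\mathcal C_a$ is nonempty, take a query tree of depth at most $q$ for it. Follow the tree with the answers given by $h$, and let $f'$ be the concept at the leaf. Let $T(h)$ consist of $a$, the queried points, and one point of $h\triangle f'$ if there is one. Then $|T(h)|\le q+2$.

Suppose $h\ne\emptyset$ and $f\in\mathcal C$ agrees with $h$ on $T(h)$. Then $f\in\mathcal C_a$ and $f$ gives the same answers as $h$, so $f=f'$. If $h\ne f'$, the last test point would separate $h$ from $f$. Hence $h=f$. Lemma 3 now gives an exact game of the stated size.

*Part* 2 (lower bound)

Consider an exact game of size $s$. Fix $a\in X$ and a subclass $\mathcal V\subseteq\mathcal C_a$ with $|\mathcal V|\ge2$. We claim that at some instance each of the two labels is given by at least $|\mathcal V|/(2s)$ members of $\mathcal V$.

Suppose not. Then at each $x$ exactly one label, say $M(x)$, has that much support. Among the tuples with $a\in h_\alpha$, choose one that minimizes $|h_\alpha\triangle M|$. Such tuples exist because the game represents the members of $\mathcal V$.

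At least half of the members of $\mathcal V$ differ from $h_\alpha$, and $h_\alpha$ is not null. By exactness and Lemma 1, each of these members has a correcting deviation at $\alpha$. There are fewer than $s$ deviations. So one deviation $\alpha'$ is correcting for at least $|\mathcal V|/(2s)$ members.

At every point where $h_{\alpha'}$ differs from $h_\alpha$, its value is shared by all these members and therefore equals the value of $M$. Also $a\in h_{\alpha'}$, because $h_\alpha$ was correct at $a$. This contradicts the choice of $\alpha$ and proves the claim.

Querying the instance given by the claim leaves at most a fraction $1-1/(2s)$ of the remaining concepts. Moreover $|\mathcal C|\le\prod_i|S_i|\le e^{s/2}$. Thus $s^2$ queries identify any member of $\mathcal C_a$, and $q\le s^2$. ∎

*Remark* 3.2. A term is determined by one positive example and the $(m-1)N$ instances that differ from it in one attribute. This is the property behind the theorem of [3]. Theorem 1 also gives exact games of polynomial size for monotone read-once formulas [8] and for decision trees of logarithmic depth [9], since both classes are identifiable with polynomially many membership queries. For a conjunction of intervals over $N$ linear attributes with $b$ bits each, binary search gives $q=O(Nb)$, so the size is polynomial in $N$ and $b$. Theorem 1 makes no claim about the time needed to compute $h_\alpha$.

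## 4. Learning Disjunctive Concepts

Exactness is too much to ask of disjunctive concepts. Consider a tuple that represents a single point $\{a\}$. For each $x\ne a$, the set $\{a,x\}$ is a 2-term concept, and a deviation that is correcting for it must produce exactly this set. By Lemma 1, an exact game for 2-term expressions has size at least $m^N-1$.

A small game must therefore allow optimal points at which some disjuncts are missing. The next theorem shows that nothing else needs to be allowed.

*Theorem* 2. *Let $X=V^N$ with $|V|=m$, and let $k\ge1$.*

1. *There is a game of size $m^{O(k)}N^4$ that is sound for $k$-term expressions. The value $h_\alpha(x)$ can be computed deterministically from $\alpha$ and $x$ in time $m^{O(k)}N^{O(1)}$.*
2. *If $k\le N$, every sound game has size at least $m^k$.*

*The constants in the exponents are absolute.*

We prepare for the proof by specifying the admissible functions and the test sets. In this section, *efficiently* means in time $m^{O(k)}N^{O(1)}$.

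### 4.1. *Admissible functions*

Fixing the first $\ell$ attributes of a function gives a subfunction of the remaining attributes. The *width* of a function on a block is the largest number of distinct subfunctions obtained, for any one $\ell$, from prefixes that extend the prefix of the block. It is the width of the minimal levelled ordered branching program for the function.

We use the standard polynomial-time operations on these programs [10]. They are minimization, restriction, Boolean combination of two programs, and finding an input on which two programs differ.

Put $W=2^k$, and declare a function on a block admissible if its width is at most $W$. A subfunction of a $k$-term expression is determined by the set of terms that the prefix has not violated. So every $k$-term expression is admissible on every block.

An inadmissible function has $W+1$ prefixes of equal length with distinct subfunctions. For each pair of these prefixes, choose a suffix that separates them, and take the two resulting instances. Any function that agrees with the given one at all these points has width greater than $W$. This gives a certificate of at most $W(W+1)$ points, as (A-1) requires.

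### 4.2. *Test sets for settled hypotheses*

*Lemma* 4. *Given a branching program for a hypothesis $h$ of width at most $W$, one can efficiently compute a set $T(h)$ of at most $m^{O(k)}N\log^2(2N)$ points with the following property. If a $k$-term expression $f$ agrees with $h$ on $T(h)$, then $h$ is the union of those terms of $f$ that are contained in $h$.*

Step 1 below uses the idea of Bshouty's monotone theory [11]. Step 2 adapts the attribute-by-attribute walk of Blum and Rudich [12].

*Proof*

A *pattern* is an element of $(V\cup\{*\})^N$. Let $\mathcal U$ be a family of patterns that realizes every prescription of symbols on at most $3k$ attributes.

Naor and Naor [13] construct $2^{O(d)}\log(2r)$ binary strings of length $r$ that realize every prescription on $d$ coordinates, in time polynomial in $r$ and $2^d$. Encoding each symbol by $\lceil\log_2(m+1)\rceil$ bits, we obtain $\mathcal U$ efficiently, with $|\mathcal U|\le m^{O(k)}\log(2N)$.

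To *test* a point means to put it in $T(h)$. We first describe the tests, which depend only on $h$.

*Step* 1. For $b\in\mathcal U$, put $A_b(x)=\{i:x_i=b_i\}$. Consider the sets that are maximal under inclusion in $\{A_b(x):x\in h\}$. Choose one point of $h$ for each of them, stopping if $k+1$ points have been chosen. These points are called *seeds*, and they are tested. For each ordered pair $x,x'$ of distinct seeds chosen for the same $b$, also test the point obtained from $x$ by copying $x'$ on $A_b(x')$.

*Step* 2. For each seed $a$ and each $b\in\mathcal U$, perform the following walk from $a$. For $i=1,\dots,N$ with $b_i\ne*$, set attribute $i$ of the current point to $b_i$ and test the resulting point. Keep the change if this point is in $h$, and undo it otherwise.

Let $a^*\in h$ be the final point. Test every point that differs from $a^*$ in one attribute. Let $Q_i$ be the set of values $v$ such that $a^*$ with attribute $i$ set to $v$ lies in $h$. Put $Q=Q_1\times\dots\times Q_N$, so that $a^*\in Q$.

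*Step* 3. Take each pair $(a^*,Q)$ from Step 2. For a pattern $c$, let $\sigma_c:Q\to Q$ set attribute $i$ to $c_i$ whenever $c_i\in Q_i$, and leave the other attributes unchanged. For each $c\in\mathcal U$, put $u_c(x)=h(\sigma_c(x))$ for $x\in Q$, and make the following tests.

(a) Choose $3k$ attributes on which $u_c$ depends, or all of them if there are fewer. For each, find $x,x'\in Q$ that differ only there and have $u_c(x)\ne u_c(x')$. Test $\sigma_c(x)$ and $\sigma_c(x')$.

(b) Test $\sigma_c(\sigma_e(a^*))$ for every $e\in\mathcal U$.

(c) If some $x\in Q$ has $u_c(x)=1$ and $h(x)=0$, test one such $x$.

There are at most $(k+1)|\mathcal U|^2$ walks. The total number of tests is $O(kmN|\mathcal U|^2+k^2|\mathcal U|^4)$, which is within the stated bound.

Steps 2 and 3 use only standard operations on the program for $h$. In Step 1, suppose that $j\le k$ seeds have been chosen for $b$. We maximize $|A_b(x)|$ over the points $x\in h$ for which $A_b(x)$ is contained in none of the $j$ earlier sets. A maximizer gives a new maximal set, and if no such $x$ exists the list is complete. This is a longest path problem in the program for $h$ augmented with $j$ bits, which record the earlier sets that have been escaped. So all the steps are efficient.

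Now let the $k$-term expression $f$ agree with $h$ on $T(h)$.

*Part* 1. *Any union of at most $k$ terms that contains all the seeds contains $h$.*

Suppose Step 1 chose $k+1$ seeds for some $b$. They all lie in $f$, so two of them, $x$ and $x'$, lie in the same term. The tested point formed from them lies in that term too, and hence in $h$. Its agreement set with $b$ is $A_b(x)\cup A_b(x')$, which strictly contains $A_b(x)$. This contradicts maximality. Thus, for every $b$, every maximal set has a seed.

Let $f^\circ$ be a union of at most $k$ terms, and suppose $x\in h\setminus f^\circ$. For each of these terms choose an attribute at which $x$ violates it. Take $b\in\mathcal U$ that equals $x$ on the chosen attributes. Some seed $a$ has $A_b(a)\supseteq A_b(x)$. It equals $x$ on the chosen attributes, so $a\notin f^\circ$. This proves Part 1.

*Part* 2. *For every seed $a$, there are a walk from $a$, a term $t$ of $f$, and a set $I$ of fewer than $2k$ attributes such that $a\in t\subseteq Q$ and $t_i=Q_i$ for all $i\notin I$.*

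Let $k'\ge1$ be the number of terms of $f$ that contain $a$. For each other term choose an attribute at which $a$ violates it. These attributes form a set $P_0$ with $|P_0|\le k-k'$.

Place the $k'$ terms in one class, and refine this partition as follows. Suppose two terms of one class have different value sets at an attribute $i\notin P_0$ that has not yet been selected. Select a pair $(i,v)$ with $v$ in exactly one of these two sets, and split every class according to whether its terms allow $v$ at $i$.

This process stops after at most $k'-1$ selections. Let $P_1$ be the set of selected attributes. Terms in the same final class have equal value sets outside $P_0\cup P_1$.

Take $b\in\mathcal U$ with $b_i=*$ on $P_0$, and $b_i=v$ for each selected pair $(i,v)$. Consider the walk for $(a,b)$. Its trial points are tested, so a change is kept exactly when the trial point lies in $f$.

Let $t$ be any term of $f$ containing $a^*$. The walk does not alter $P_0$, so $t$ contains $a$. It therefore contains every current point of the walk, since each coordinate of such a point comes from $a$ or from $a^*$. It follows that, for $b_i\ne*$, the change at $i$ was kept if and only if $b_i\in t_i$. Hence all the terms containing $a^*$ belong to one class.

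For each term that contains $a$ but not $a^*$, choose an attribute at which $a^*$ violates it. These attributes form a set $P_2$ with $|P_2|\le k'-1$. Put $I=P_0\cup P_1\cup P_2$, so that $|I|\le2k-2$.

Fix a term $t$ containing $a^*$. The neighbours of $a^*$ are tested, so $t_i\subseteq Q_i$ for every $i$. If $i\notin I$, changing attribute $i$ of $a^*$ cannot satisfy a term that $a^*$ violates. The terms that $a^*$ satisfies all have the value set $t_i$ there. Thus $Q_i=t_i$, which proves Part 2.

*Part* 3. *The term $t$ of Part 2 is contained in $h$.*

For a family $\mathcal T$ of terms of $f$, let $D(\mathcal T)$ be the set of attributes $i\notin I$ such that $Q_i\not\subseteq t'_i$ for some $t'\in\mathcal T$. We have $D(\{t\})=\emptyset$. Choose $\mathcal T$ containing $t$ and maximal under inclusion subject to $|D(\mathcal T)|\le|\mathcal T|$. Put $J=I\cup D(\mathcal T)$.

By maximality, every nonempty family $\mathcal T'$ of the remaining terms satisfies

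$$|D(\mathcal T')\setminus D(\mathcal T)|=|D(\mathcal T\cup\mathcal T')|-|D(\mathcal T)|>|\mathcal T'|.$$

Hall's theorem therefore assigns to each remaining term $t'$ its own attribute $i\notin J$ with $Q_i\setminus t'_i\ne\emptyset$. Choose $c\in\mathcal U$ that is $*$ on $J$ and takes a value in $Q_i\setminus t'_i$ at each assigned attribute. This prescribes at most $|I|+k<3k$ symbols.

Let $f'$ be the union of the terms in $\mathcal T$. On $Q$, this function depends only on the attributes in $J$. The map $\sigma_c$ preserves these attributes, and its image avoids all the remaining terms. Hence

$$f(\sigma_c(x))=f'(x)\qquad\text{for all }x\in Q. \tag{4.1}$$

By (4.1), every attribute chosen in test (a) is one on which $f'$ depends within $Q$, and so lies in $J$. Since $|J|<3k$, test (a) chose all the attributes on which $u_c$ depends. Thus $u_c$ also depends only on $J$.

Given $x\in Q$, take $e\in\mathcal U$ that equals $x$ on $J$, and put $y=\sigma_e(a^*)$. Then $y$ equals $x$ on $J$. Test (b) and (4.1) give

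$$u_c(x)=u_c(y)=f(\sigma_c(y))=f'(y)=f'(x).$$

So $u_c=f'$ on $Q$. A point chosen in test (c) would now lie in $f$ but not in $h$, which is impossible. Therefore $f'\cap Q\subseteq h$, and in particular $t\subseteq h$.

Finally, let $f^\circ$ be the union of the terms of $f$ contained in $h$. By Parts 2 and 3, it contains every seed. By Part 1, it contains $h$. Hence $h=f^\circ$. ∎

### 4.3. *Proof of Theorem 2*

*Part* 1

Apply Lemma 3 with the admissible functions of Section 4.1 and the test sets of Lemma 4. We may take $\Delta=m^{O(k)}N\log^2(2N)$. At an optimal point, the hypothesis is settled and agrees with the target on its test set. By Lemma 4, it is a sub-disjunction of the target.

A member of $\mathcal H$ consists of its value at one point and at most $(m-1)N$ functions of width at most $W$. Its width on $X$ is thus at most $mNW$. We encode it by its minimal program, which takes

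$$B=O\big(m^2N^2W\log(mNW)\big)$$

bits. The size of the game is at most $20B(\Delta+1)\le m^{O(k)}N^4$.

It remains to check that the moves are efficient. Width cannot increase on passing to a smaller block, so the inadmissible blocks form a rooted subtree of the tree of blocks. A hypothesis belongs to $\mathcal H$ exactly when this subtree is empty or is a path.

The width on a given block is found by counting reachable nodes at each level of the minimal program. We descend from $X$, examining the $m$ children of each inadmissible block. This either finds two inadmissible children, in which case the hypothesis is outside $\mathcal H$, or finds the smallest inadmissible block if there is one. Strings that do not encode a member of $\mathcal H$ are read as the null concept.

Certificates and single-point reversals are computed by the standard operations, and the other test sets by Lemma 4. So each $F_j$ is efficient, and by Lemma 2 so is $h_\alpha$.

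*Part* 2

A sound game has a tuple $\alpha$ with $h_\alpha=X$. For $v\in V^k$, consider the target

$$f_v=[Y_1\ne v_1]\vee\dots\vee[Y_k\ne v_k].$$

The set $X$ is not a sub-disjunction of $f_v$. By Lemma 1, some deviation from $\alpha$ changes the hypothesis on a nonempty subset of the block with prefix $v$, and nowhere else. These $m^k$ blocks are disjoint, so the deviations are distinct. ∎

### 4.4. *Recovering the missing disjuncts*

In [3] the disjuncts are collected by repeated runs with relabelled examples. In our game a few unlabelled instances serve this purpose, and a single run suffices.

*Corollary* 1. *Let $0<\epsilon,\delta<1$. Draw a list $\Lambda$ of $\lceil(k\ln2+\ln(1/\delta))/\epsilon\rceil$ unlabelled instances from $\rho$. From $\Lambda$ one can construct a sound game of size $m^{O(k)}N^4|\Lambda|$ such that, with probability at least $1-\delta$, every optimal point satisfies $h_\alpha\subseteq f$ and $\rho(f\setminus h_\alpha)\le\epsilon$.*

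*Proof*

Add $\Lambda$ to the test set of every settled hypothesis. Each optimal point is then a sub-disjunction that agrees with $f$ on $\Lambda$. There are at most $2^k$ sub-disjunctions. One that misses more than $\epsilon$ of the probability agrees with $f$ on $\Lambda$ with probability at most $e^{-\epsilon|\Lambda|}$. A union bound completes the proof. ∎

On this event, Algorithm-1 converges almost surely, from every starting tuple, to a hypothesis with no false positives and error at most $\epsilon$.

## 5. Discussion

### 5.1. *The size of the payoff gains*

A correction at a single instance may gain very little. One might hope for a game in which every poor non-null hypothesis has a deviation with a noticeable gain. This is impossible even for a single term. The proof applies Sherstov's pattern matrix argument [14].

*Theorem* 3. *There is a constant $c_0>0$ such that the following holds for $N\ge3$. Let a game of size $s$ represent all terms over $N$ Boolean attributes. Then, for some target term and some teacher without noise, there is a tuple whose hypothesis is non-null, has error at least $1/3$, and has no deviation gaining more than $2\sqrt s\,2^{-c_0\sqrt N}$.*

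*Proof*

Let $r=\lfloor(N-1)/2\rfloor$. Name $2r+1$ of the attributes $x_0$ and $x_{i,1},x_{i,2}$ for $1\le i\le r$. Take $\alpha$ with $h_\alpha=[x_0=0]$, and put $X'=\{x:x_0=1\}$.

By Nisan and Szegedy [15], the least degree $d$ of a real polynomial that is within $1/3$ of the indicator of $0$ on $\{0,1\}^r$ is $\Omega(\sqrt r)$. Linear programming duality gives a function $\psi$ on $\{0,1\}^r$ that is orthogonal to all polynomials of degree below $d$ and satisfies $\sum_z|\psi(z)|=1$ and $\psi(0)>1/3$. Its negative part has mass $1/2$.

For $\theta=(j,v)\in\{1,2\}^r\times\{0,1\}^r$, put $z_\theta(x)_i=x_{i,j_i}\oplus v_i$. Define $\Psi_\theta(x)=2^r\psi(z_\theta(x))/|X'|$ on $X'$. If $u:X'\to\{0,1\}$ has Fourier coefficients $\hat u$, then

$$\sum_{x\in X'}\Psi_\theta(x)u(x)=\sum_{R\subseteq\{1,\dots,r\},\ |R|\ge d}c_R\,(-1)^{\sum_{i\in R}v_i}\,\hat u\big(\{(i,j_i):i\in R\}\big),$$

where $c_R=\sum_z\psi(z)(-1)^{\sum_{i\in R}z_i}$ lies in $[-1,1]$.

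Square this identity and average over $\theta$. Averaging over $v$ removes the cross terms. Averaging over $j$ gives each squared Fourier coefficient a weight of at most $2^{-d}$. By Parseval's identity, the mean square is at most $2^{-d}$. Hence, for some $\theta$, the sum is at most $\sqrt{s2^{-d}}$ simultaneously for the hypotheses $u$ of all deviations from $\alpha$.

Let the target be $[x_0=1]\wedge[z_\theta(x)=0]$. Give weight $|\Psi_\theta(x)|$ to the positive instances and to the instances with $\Psi_\theta(x)<0$, and weight zero to the rest. The total weight is $Z=\psi(0)+1/2>5/6$.

After normalization, $h_\alpha$ has error $\psi(0)/Z>2/5$. The gain of a deviation $u$ is at most $Z^{-1}\sum_x\Psi_\theta(x)u(x)$, because only nonnegative summands have been left out. Mixing in a sufficiently small amount of the uniform distribution gives full support and proves the stated bounds. ∎

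### 5.2. *Earlier work*

The closest results are those of Sastry, Rajaraman and Ranjan [2] and Rajaraman and Sastry [3]. Their games are much simpler than ours, and [3] also treats real-valued attributes by automata with continuous actions. Their guarantees cover conjunctions and disjunctions with a marker attribute. Our games use richer intermediate hypotheses, and the meaning of one action depends on the others. In return they cover all $k$-term expressions, and every finite class for which a small exact game exists.

The relation between query complexity and small sets of distinguishing instances is due to Hegedűs [16] and to Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [17]. We use their method of running a learner on a hypothesis that may lie outside the class. Blum and Rudich [12] and Bshouty [11] learn Boolean $k$-term expressions with membership and equivalence queries in time $2^{O(k)}N^{O(1)}$. Kushilevitz [18] does so by viewing these expressions as small automata, as in Section 4.1.

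A query learner starts in a prescribed state, and all its recorded answers concern one target. An optimal point of a game carries no such guarantee about its history. The new step that bridges the two settings is Lemma 3, where testing in the smallest inadmissible block keeps the hypotheses succinct under every sequence of corrections.

Learning from accuracy alone is also the subject of Valiant's theory of evolvability [19]. Feldman [20] proved that conjunctions cannot be evolved under all distributions with polynomial resources when the required error tends to zero. Theorem 3 has a narrower scope, since it concerns the deviations from one tuple, but it holds at constant error. Dual polynomials are used similarly for correlational query lower bounds in [21].

Recent work on continuous models shows that a loss landscape without bad minima can coexist with hardness of learning [22], and that a change of architecture can remove spurious minima which survive overparametrization [23]. These results concern particular models. Theorem 1 ranges over all finite parametrizations of a given class, for classification accuracy.

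## 6. Conclusion

We have determined, up to a polynomial, the size of the smallest common payoff game whose optimal points are correct or null under every distribution. It is governed by the number of membership queries needed after one positive example. For $k$-term disjunctive expressions, spurious optimal points can be removed without a marker attribute. For $k\le N$, the size required is $m^{\Theta(k)}$ up to a fixed polynomial in the number of attributes.

The learning time is not settled here. In particular, we do not know whether a team that sees only its payoff can learn conjunctions to a fixed constant accuracy from polynomially many examples under every distribution.
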